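\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Tail index estimators that beat the optimally tuned ones\\ by any constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paulauskas and Vai\v{c}iulis proved asymptotic normality of three families of tail index estimators which, when tuned with knowledge of the underlying distribution, reduce the asymptotic mean squared error of the Hill estimator by a bounded factor. We determine how far such a reduction can go under the same second order condition. For every $\eps>0$ we give data-driven, asymptotically normal versions of the three estimators whose root mean squared error is asymptotically at most $\eps$ times that of the optimally tuned Hill estimator, for every distribution satisfying the condition. A further estimator gains an arbitrary factor at all confidence levels simultaneously. The tails of its normalized error are asymptotically bounded by $\exp\{-(x/\eps)^{2+1/|\rho|}\}$, where $\rho$ is the second order parameter. These results are best possible: no estimator attains $\eps=0$ or a larger exponent, even if $\rho$ is known. Moreover, every estimator that improves the rate of convergence under a third order condition loses the Hill rate elsewhere in Hall's class.
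\end{abstract}

\section{Introduction and formulation of results}

New estimators of the tail index are traditionally judged against the estimator of Hill \cite{Hill}. Since the work of de Haan and Peng \cite{HP}, the usual criterion has been the asymptotic mean squared error (AMSE) at the optimal number of order statistics. Let $X_1,\dots,X_n$ be i.i.d.\ nonnegative random variables with distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$, and put $U(t)=F^{\leftarrow}(1-1/t)$. The comparison is made under the second order condition
\begin{equation}\label{so}
\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\g}{A(t)}=x^\g f_\rho(x),\qquad f_\rho(x)=\frac{x^\rho-1}{\rho},\quad x>0.
\end{equation}
Here $\g>0$ is the extreme value index ($1/\g$ is the tail index), $\rho<0$, and $A(t)\to0$ has constant sign. This will be our only assumption on $F$. The function $|A|$ varies regularly with index $\rho$ and is determined only up to asymptotic equivalence, so we take it positive, continuous and strictly decreasing on $[1,\infty)$. Distributions with $A(t)\sim ct^\rho$ form Hall's class.

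Paulauskas and Vai\v{c}iulis \cite{PV} used the statistics
\[
G_u=G_n(k,r,u)=\frac1k\sum_{i=0}^{k-1}\Big(\frac{X_{n-i,n}}{X_{n-k,n}}\Big)^r\ln^u\frac{X_{n-i,n}}{X_{n-k,n}}
\]
to form three estimators $\hat\g^{(j)}_n(k,r)$, $j=1,2,3$. For $r\ne0$ they are
\[
\hat\g^{(1)}_n=\frac{G_0-1}{rG_0},\qquad
\hat\g^{(2)}_n=\frac{2G_1}{2rG_1+1+\sqrt{4rG_1+1}},\qquad
\hat\g^{(3)}_n=\frac{rG_1-G_0+1}{r^2G_1}.
\]
For $r=0$ the first two are the Hill estimator $H(k)=G_n(k,0,1)$, and the third is the moment ratio estimator $G_2/(2G_1)$. Put $R=\g r$, and call $r$ \emph{admissible} if $R<1/2$ and, in the case $j=2$, also $R>-1$. (The last restriction is not stated in \cite{PV}, but for $R<-1$ the second estimator converges to $\g/R^2$.) The main theorem of \cite{PV} says that if $k\to\infty$, $n/k\to\infty$ and $\sqrt kA(n/k)\to\mu\in\mathbb R$, then
\begin{equation}\label{pv}
\sqrt k\big(\hat\g^{(j)}_n(k,r)-\g\big)\stackrel{\rm d}{\to}\mathcal N(\mu\nu_j,\sigma_j^2),
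\end{equation}
where
\begin{align*}
\nu_1&=\frac{1-R}{1-R-\rho},&\nu_2&=\frac{(1-R)(1-\rho-R^2)}{(1+R)(1-R-\rho)^2},&\nu_3&=\nu_1^2,\\
\frac{\sigma_1^2}{\g^2}&=\frac{(1-R)^2}{1-2R},&\frac{\sigma_2^2}{\g^2}&=\frac{(1-R)^2(1-2R+2R^4)}{(1+R)^2(1-2R)^3},&\frac{\sigma_3^2}{\g^2}&=\frac{2(1-R)^4}{(1-2R)^3}.
\end{align*}
As a unit of error we use
\begin{equation}\label{delta}
\delta_n=\delta(n),\qquad \delta^2(s)=\inf_{t\ge1}\Big\{\frac{\g^2t}{s}+\frac{A^2(t)}{(1-\rho)^2}\Big\}.
\end{equation}
Taking $t=n/k$ shows that $\delta_n^2$ is the minimal AMSE of the Hill estimator. With the best $k$ and $r$, both of which depend on the unknown $F$, relation (\ref{pv}) gives an AMSE below $\delta_n^2$. We shall see in Section 2 that it never gives one below $0.33\,\delta_n^2$.

Other generalized means have since been compared in the same way; Lehmer means, for instance, outperform $\hat\g^{(1)}_n$ at optimal levels \cite{PGCN}. Reduced-bias estimators \cite{Peng,GMN,CGP} remove the mean of the limit law. They would gain an arbitrary factor if $k$ could be set to a large multiple of the unknown optimal level, and they improve the rate under a third order condition. See \cite{HCG} for the present state of that theory, and \cite{Zhou} for confidence sets under a polynomial bound on the remainder. The selection rules of \cite{DK,DHPV} reproduce the error $\delta_n$ under additional assumptions on $A$, and the rule of Guillou and Hall \cite{GH} attains its order. The rules of Lepski's type in \cite{CK,BT,LST} do not need (\ref{so}), but their guarantees lose a power of $\ln\ln n$. We know of no published estimator, computable from the data, that has been shown to go below $\delta_n$ for all $F$ satisfying (\ref{so}).

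The aim of this paper is to find out how much can be gained under (\ref{so}) alone. The answer is: every constant factor, at all confidence levels at once, and nothing more.

Let $K$ be the largest power of two not exceeding $n/\ln n$. Let $\cK$ be the set of powers of two in $[\ln^2n,K/8]$, with $n$ so large that it is not empty. Define
\[
B(k)=2H(2k)-H(k)=\frac1k\sum_{i=k+1}^{2k}i\ln\frac{X_{n-i+1,n}}{X_{n-i,n}},\qquad C(k)=B(2k)-B(k).
\]
Neither statistic involves the $k$ largest observations. The asymptotic bias of $H(k)$ is $b_k$, and the corresponding term of $C(k)$ is $\kappa b_k$, where
\[
b_k=\frac{A(n/k)}{1-\rho},\qquad q=2^{-\rho},\qquad\kappa=(2q-1)(q-1).
\]
We use the pilot estimators
\[
\g^\circ=B(K),\qquad\rho^\circ=-\log_2\big(C(K)/C(K/2)\big).
\]
For any function $c$ of $(\g,\rho)$, we write $c^\circ$ for its value at $(\g^\circ,\rho^\circ)$. In particular, $b_k$ is estimated by $\hat b_k=C(k)/\kappa^\circ$.

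Fix $j$, $r$ and $\eps\in(0,1]$, and put
\[
w=(1-\rho)\nu_j,\qquad\tau^2=\sigma_j^2+\frac{3\g^2w^2}{2\kappa^2},\qquad
\lambda=7+3\kappa\Big(\frac{4\tau}{\g\eps}\Big)^{1-2\rho}.
\]
With $[x]_c$ denoting the point of $[0,c]$ nearest to $x$, define
\begin{gather}
\hat k=\max\big\{k\in\cK:\ \sqrt{4k}\,|C(4k)|\le\lambda^\circ\g^\circ\big\},\label{khat}\\
\tilde\g^{(j)}_n=\Big[\big[\hat\g^{(j)}_n(\hat k,r)\big]_{2\g^\circ}-w^\circ\hat b_{\hat k}\Big]_n,\qquad\hat s_n=\tau^\circ\hat k^{-1/2}.\nonumber
\end{gather}
We set $\hat k=\min\cK$ if the set in (\ref{khat}) is empty, or if the pilot estimators are undefined or outside the parameter range. An estimator whose defining formula has no meaning is given the value $1$.

\begin{theorem}\label{t1}
Suppose that (\ref{so}) holds, $j\in\{1,2,3\}$ and $r$ is admissible. Then
\[
\frac{\tilde\g^{(j)}_n-\g}{\hat s_n}\stackrel{\rm d}{\to}\mathcal N(0,1)
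\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{\E\big(\tilde\g^{(j)}_n-\g\big)^2}{\delta_n^2}\le\eps^2 .
\]
\end{theorem}

In contrast with (\ref{pv}), there is no condition on $k$ and no bias, and the bound concerns the true mean squared error. Since $r=0$ is always admissible, no knowledge of $F$ is required.

Our main result goes beyond mean squared error. If an estimator obeying (\ref{pv}) is tuned for the confidence level $1-e^{-z}$, the normal approximation gives it an error of order $\delta(n/z)$, and each $z$ requires its own $k$. A single estimator can improve on all these errors. Put
\[
\omega=\frac{(2q+1)(q+1)}{\kappa},\qquad\eta=\Big(\frac{\eps}{400\,q\omega}\Big)^{1-2\rho}.
\]
For $k\in\cK$, let $I(k)$ be the closed interval with centre $H(k)-\hat b_k$ and half-length $\eta^\circ|\hat b_k|$. Thus its length is a small fraction of the estimated bias. Intersect these intervals, starting from the largest $k$ and going down for as long as the intersection is not empty. Let $\check\g_n$ be the midpoint of the last nonempty intersection, projected onto $[0,n]$.

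\begin{theorem}\label{t2}
Suppose that (\ref{so}) holds, and let $0<a<1$. For all sufficiently large $n$,
\begin{equation}\label{dev}
\PP\big(|\check\g_n-\g|>\eps\,\delta(n/z)\big)\le e^{-z}\qquad\text{for every }z\in[1,n^a].
\end{equation}
Consequently
\begin{equation}\label{tail}
\limsup_{n\to\infty}\PP\big(|\check\g_n-\g|>x\delta_n\big)\le\exp\big\{-(x/\eps)^{2+1/|\rho|}\big\},\qquad x>\eps,
\end{equation}
and $\limsup_n\E|\check\g_n-\g|^p/\delta_n^p\le c_p\eps^p$ for every $p>0$, where $c_p$ depends only on $p$.
\end{theorem}

The exponent in (\ref{tail}) exceeds $2$, so these tails are lighter than those of any nondegenerate normal limit.

For the converse, fix $\rho<0$. Let $\Theta$ be the set of pairs $\theta=(\alpha,\phi)$, where $\alpha>0$ and $\phi$ is a continuous function on $[0,\infty)$ that vanishes at infinity and has $\|\phi\|_\infty<1$. Under the norm $\max(|\alpha|,\|\phi\|_\infty)$ it is an open subset of a Banach space. By Baire's theorem, the complement of a meagre subset (a countable union of nowhere dense sets) is dense in $\Theta$. Define
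\begin{equation}\label{model}
1-F_\theta(x)=\exp\Big\{-\int_0^{\ln x}h_\theta(v)\,{\rm d}v\Big\},\quad x\ge1,\qquad h_\theta(v)=\alpha+(1+\phi(v))e^{\rho\alpha v}.
\end{equation}
Each $F_\theta$ belongs to Hall's class, with $\g=1/\alpha$ and the given $\rho$.

\begin{theorem}\label{t3}
Let $T_n$ be any sequence of estimators, possibly depending on $\rho$. For every $\theta$ outside a meagre subset of $\Theta$, at least one of the following holds:
\begin{itemize}
\item[\rm(a)] $\limsup_n\PP_\theta(|T_n-\g|>x\delta_n)\ge1/2$ for all $x>0$;
\item[\rm(b)] for some $c<\infty$, $\liminf_n\PP_\theta(|T_n-\g|>x\delta_n)\ge\exp\{-cx^{2+1/|\rho|}\}$ for all $x\ge1$.
\end{itemize}
If $T_n-\g=o_P(\delta_n)$ for all $\theta$ in a dense subset of $\Theta$, then {\rm(a)} holds outside a meagre set.
\end{theorem}

In particular, no estimator has error $o_P(\delta_n)$ for all $F$ satisfying (\ref{so}). The last two theorems together describe all attainable tail bounds.

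\begin{corollary}\label{c1}
Fix $\rho<0$ and a positive function $\Psi$ on $[1,\infty)$. There exist estimators $T_n$ with
\[
\limsup_{n\to\infty}\PP\big(|T_n-\g|>x\delta_n\big)\le e^{-\Psi(x)},\qquad x\ge1,
\]
for all $F$ satisfying (\ref{so}) with this $\rho$, if and only if $\sup_{x\ge1}\Psi(x)/x^{2+1/|\rho|}<\infty$.
\end{corollary}

Several ingredients are borrowed. Removing the bias by combining different levels is the generalized jackknife \cite{GMN}, and ratios of differences of Hill estimators are a familiar way of estimating $\rho$, see \cite{DK}. Rule (\ref{khat}) is a block version of the diagnostic in \cite{GH}. Intersecting intervals goes back to Lepski's method \cite{Lep}; its use for handling all confidence levels at once is taken from Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO}. The lower bound uses a tail perturbation of the kind introduced by Hall and Welsh \cite{HW}. That every fixed parameter can be a point of superefficiency, and that superefficiency is paid for at nearby parameters, was shown for curve estimation by Brown, Low and Zhao \cite{BLZ} and by Brown and Low \cite{BL}.

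Section 2 compares the new estimators with earlier ones. Conclusions are drawn in Section 3, and the proofs are collected in Section 4.

\section{Theoretical comparison of the estimators}

We begin with the estimators of \cite{PV}. As shown in Section 4, $\delta$ varies regularly with index $\rho/(1-2\rho)$. Hence, as $s\to\infty$,
\begin{equation}\label{amse}
\inf_{t\ge1}\Big\{\frac{\sigma_j^2t}{s}+\nu_j^2A^2(t)\Big\}
=w^2\delta^2\Big(\frac{sw^2\g^2}{\sigma_j^2}\Big)
\sim\Big\{w^2\Big(\frac{\sigma_j^2}{\g^2}\Big)^{-2\rho}\Big\}^{1/(1-2\rho)}\delta^2(s).
\end{equation}
For $s=n$ this is the minimal AMSE of $\hat\g^{(j)}_n(k,r)$ over $k$.

For every admissible $r$ we have $\sigma_j\ge\g$. This is clear for $j=1$. For $j=2$ it follows from $0<(1+R)(1-2R)\le1-R$, and for $j=3$ from $(1+x)^4/(8x^3)\ge32/27$ with $x=1-2R$. Also $\nu_j\ge\nu_1^2\ge(1-2\rho)^{-2}$, and therefore $w^2\ge(1-2\rho)^{-3}$. So the constant in (\ref{amse}) is at least
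\[
\min_{x\ge1}x^{-3/x}=e^{-3/e}>0.33 .
\]
By Theorem \ref{t1}, the mean squared error of each $\tilde\g_n^{(j)}$ is thus asymptotically at most $3.1\,\eps^2$ times the AMSE given by (\ref{pv}), whichever $j$, $k$ and admissible $r$ are used there. This holds in the whole region $\g>0$, $\rho<0$.

A similar comparison holds at each confidence level. For $z\ge1$, the $(1-e^{-z})$-quantile of the absolute value of an $\mathcal N(b,\sigma^2)$ variable lies between two positive absolute multiples of $(b^2+z\sigma^2)^{1/2}$. By (\ref{amse}) with $s=n/z$, the best such quantile offered by the approximation (\ref{pv}) is at least an absolute multiple of $\delta(n/z)$. For $\check\g_n$ the actual quantile is at most $\eps\,\delta(n/z)$.

We turn to reduced-bias estimators. The pairs $\theta$ with compactly supported $\phi$ are dense in $\Theta$. For them
\[
1-F_\theta(x)=cx^{-\alpha}\exp\{x^{\rho\alpha}/(|\rho|\alpha)\}\qquad\text{for large }x.
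\]
Such a tail has a convergent expansion in powers of $x^{\rho\alpha}$, like that of the Burr distribution, and satisfies the usual third order condition. By Theorem \ref{t3}, an estimator that improves the rate for all these tails is not even $O_P(\delta_n)$ for a generic $F_\theta$. It therefore cannot have the mean squared error bound of Theorem \ref{t1}. It can, however, be given such a bound by a modification that is rarely active where the faster rate holds.

\begin{corollary}\label{c2}
Under the assumptions of Theorem \ref{t1}, let $T_n$ be any estimator and let $L>0$. Let $T_n^*$ be the point of $[\tilde\g^{(j)}_n-L\hat s_n,\tilde\g^{(j)}_n+L\hat s_n]\cap[0,n]$ nearest to $T_n$. Then
\[
\limsup_{n\to\infty}\E(T_n^*-\g)^2/\delta_n^2\le(1+L)^2\eps^2 .
\]
If $T_n-\g=o_P(\delta_n)$, then $\PP(T_n^*=T_n)\to2\Phi(L)-1$, where $\Phi$ is the standard normal distribution function.
\end{corollary}

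Taking $L=\eps^{-1/2}$ with $\eps$ small makes both the risk ratio and the limiting probability of altering $T_n$ as small as desired.

Like (\ref{pv}), our upper bounds are statements about a fixed $F$. They are compatible with the minimax bounds of \cite{HW,Drees,CK}, in which the least favourable distribution changes with $n$.

\section{Conclusions}

Under the second order condition, the infimum over all estimators of
\[
\sup_F\ \limsup_{n\to\infty}\ \E(T_n-\g)^2/\delta_n^2
\]
equals zero and is not attained. It is approached by asymptotically normal estimators built from any of the three families in \cite{PV}. For the tails of the normalized error, the best attainable exponent is $2+1/|\rho|$. A ranking by pointwise AMSE therefore has no best estimator, and the choice between estimators has to rest on uniform or finite-sample criteria.

Our results are asymptotic. The sample size from which the bounds apply depends on $F$ and $\eps$ and may be very large. The constants in $\lambda$ and $\eta$ were chosen to shorten the proofs, and we make no claim about moderate samples. As in \cite{PV}, the case $\rho=0$ is not treated.

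\section{Proofs}

Put $\beta=-\rho$ and $\mu_k=\sqrt k\,|b_k|/\g$ for real $k\in(0,n]$. Since $|A|$ decreases, $|b_k|$ increases with $k$, and $\mu_{2k}^2\ge2\mu_k^2$. By regular variation, $b_k\to0$ and $b_{2k}/b_k\to q$ uniformly in $k\le4K$, and
\begin{equation}\label{ends}
\mu_k\to0\ \text{ if }k=O(\ln^2n),\qquad\mu_{K/8}^2=n^{1-o(1)} .
\end{equation}

The function $t\mapsto\g^2(1-\rho)^2t/A^2(t)$ is continuous, strictly increasing and regularly varying with index $1+2\beta$. Its inverse $t(s)$ varies regularly with index $1/(1+2\beta)$, see \cite[Theorem 1.5.12]{BGT}. Hence $d(s)=|A(t(s))|/(1-\rho)$ is decreasing and regularly varying with index $-\beta/(1+2\beta)$. At $t=t(s)$ both terms in (\ref{delta}) equal $d^2(s)$, and they are monotone in opposite directions. Also $t(n/\mu_k^2)=n/k$. Therefore
\begin{equation}\label{d}
d(s)\le\delta(s)\le\sqrt2\,d(s),\qquad |b_k|=\frac{\g\mu_k}{\sqrt k}=d(n/\mu_k^2).
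\end{equation}
Substituting $t=xt(s)$ in (\ref{delta}) and using the same monotonicity, we get $\delta^2(s)/d^2(s)\to\min_{x>0}(x+x^{-2\beta})$. So $\delta$ varies regularly with the same index as $d$. Directly from (\ref{delta}), $\delta_n^2\ge\g^2/n$ and $\delta(n/z)\le\sqrt z\,\delta_n$ for $z\ge1$.

We may assume that $X_i=U(Y_i)$, where $Y,Y_1,\dots,Y_n$ are i.i.d.\ with $\PP(Y>y)=1/y$, $y\ge1$. Put $Y_{0,n}=1$. By R\'enyi's representation, the variables $E_i=i\ln(Y_{n-i+1,n}/Y_{n-i,n})$, $1\le i\le n$, are i.i.d.\ standard exponential. Write
\[
\bar E_k=\frac1k\sum_{i=1}^kE_i,\qquad\cF_k=\sigma(E_{k+1},\dots,E_n)=\sigma(Y_{1,n},\dots,Y_{n-k,n}).
\]
For a given $k$, the ratios $Z_i=Y_{n-i+1,n}/Y_{n-k,n}$, $1\le i\le k$, are functions of $E_1,\dots,E_k$ and are distributed as an ordered sample of $k$ copies of $Y$. Only symmetric functions of them will occur, so we treat them as i.i.d.\ and independent of $\cF_k$.

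We use the following uniform form of (\ref{so}), see \cite[Theorem B.2.18 and (3.2.7)]{HF}. There is $A_0\sim A$ such that, for each $\zeta>0$, all large $t$ and all $x\ge1$,
\[
\Big|\frac{\ln U(tx)-\ln U(t)-\g\ln x}{A_0(t)}-f_\rho(x)\Big|\le\zeta x^{\rho+\zeta}.
\]
Since $0\le f_\rho\le1/\beta$ on $[1,\infty)$, it follows that
\begin{equation}\label{unif}
\ln\frac{U(tx)}{U(t)}=\g\ln x+A(t)\{f_\rho(x)+o(1)\},\qquad t\to\infty,\ \text{ uniformly in }x\ge1 .
\end{equation}
In the next lemma, an inequality involving an undefined statistic counts as violated.

\begin{lemma}\label{l1}
Let $\zeta>0$ and $0<a<1$. There is $c>0$ such that the following hold for all large $n$ and all integers $1\le k\le4K$.
\begin{itemize}
\item[\rm(i)] With probability at least $1-4e^{-ck}$,
\[
|kY_{n-k,n}/n-1|\le\zeta\quad\text{and}\quad|H(k)-\g\bar E_k-b_k|\le\zeta|b_k| .
\]
\item[\rm(ii)] With probability at least $1-6\exp(-\zeta^2\mu_k^2/16)$, we have $|H(k)-\g-b_k|\le\zeta|b_k|$.
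\item[\rm(iii)] With probability at least $1-\frac12\exp(-n^a)$, we have $|\g^\circ-\g|+|\rho^\circ-\rho|\le\zeta$.
\end{itemize}
\end{lemma}

\pf{Proof} (i) Let $0<\zeta'<\min(\zeta,1/2)$. The number of $Y_i$ exceeding $(1\pm\zeta')n/k$ is binomial with mean $k/(1\pm\zeta')$. Chernoff's bound therefore gives $|kY_{n-k,n}/n-1|\le\zeta'$ outside an event of probability $2e^{-ck}$. As $\E f_\rho(Y)=1/(1-\rho)$, Hoeffding's inequality gives $|k^{-1}\sum f_\rho(Z_i)-1/(1-\rho)|\le\zeta'$ outside another such event. Off these two events, (\ref{unif}) yields
\[
H(k)-\g\bar E_k=A(Y_{n-k,n})\Big\{\frac1k\sum_{i=1}^kf_\rho(Z_i)+o(1)\Big\},
\]
and $A(Y_{n-k,n})/A(n/k)$ lies between the two numbers $(1\pm\zeta')^\rho+o(1)$. It remains to take $\zeta'$ small.

(ii) Chernoff's bound gives $\PP(|\bar E_k-1|>x)\le2e^{-kx^2/4}$ for $0\le x\le1$. Use it with $x=\zeta|b_k|/(2\g)$, and use (i) with $\zeta/2$. Since $\mu_k^2/k\to0$ uniformly, $ck\ge\zeta^2\mu_k^2/16$ for large $n$.

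(iii) We have $C(k)=2H(4k)-3H(2k)+H(k)$, as well as $2q^2-3q+1=\kappa$ and $2q^2+3q+1=\omega\kappa$. Thus, if the inequality in (ii) holds at $k$, $2k$ and $4k$, then
\begin{equation}\label{Cgood}
\Big|\frac{C(k)}{\kappa b_k}-1\Big|\le\omega\zeta+o(1).
\end{equation}
Apply (ii) at $K/2$, $K$, $2K$ and $4K$, with a small $\zeta'$ in place of $\zeta$. Then $B(K)=\g+O(|b_K|)$, and by (\ref{Cgood}) the ratio $C(K)/C(K/2)$ is as close to $q$ as we wish. By (\ref{ends}), the exceptional probability is at most $\exp(-n^{1-o(1)})$.\done

\pf{Proof of Theorem \ref{t1}} Let $\Omega_n$ be the event that the inequalities of Lemma \ref{l1}(i), for all powers of two in $[\ln^2n,4K]$, and the inequality of Lemma \ref{l1}(iii) hold with $\zeta=\zeta_n$. For constant $\zeta$, the complement has probability at most $n^{-4}$ when $n$ is large. We can therefore choose $\zeta_n\to0$ so slowly that $\PP(\Omega_n^c)\le n^{-4}$ for large $n$. In this proof, $o(\cdot)$ and $O(\cdot)$ stand for deterministic bounds that are uniform in $k$.

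On $\Omega_n$, for all powers of two $k\in[\ln^2n,K]$,
\begin{equation}\label{Cexp}
\sqrt k\,C(k)=\g N_k+(\kappa+o(1))\sqrt k\,b_k,\qquad
N_k=\frac1{2\sqrt k}\sum_{i=2k+1}^{4k}E_i-\frac1{\sqrt k}\sum_{i=k+1}^{2k}E_i .
\end{equation}
Here $\E N_k=0$ and $\E N_k^2=3/2$. The statistic $C(k)$ is $\cF_k$-measurable, and the pilot estimators are $\cF_{K/2}$-measurable. Hence
\begin{equation}\label{stop}
\{\hat k=k\}\in\cF_{4k},\qquad k\in\cK .
\end{equation}

\emph{Step 1: the selected level.} Put $y=\lambda/(3\kappa)$, and let $m$ be the largest element of $\cK$ with $\mu_{4m}\le y$. By (\ref{ends}), for large $n$ it exists and satisfies $\mu_{8m}>y$. So $\mu_m$ is bounded away from $0$ and $\infty$, and by (\ref{d}) so is $m\delta_n^2$. If $k_y$ is the real solution of $\mu_k=y$, then $8m>k_y$ and
\[
\frac{\g^2}{8m}\le\frac{\g^2}{k_y}=\frac{d^2(n/y^2)}{y^2}\sim y^{-2/(1+2\beta)}d^2(n)\le\frac{\g^2\eps^2}{16\tau^2}\,\delta_n^2 .
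\]
The last inequality follows from the choice of $\lambda$. Thus
\begin{equation}\label{m}
2\tau^2/m\le(\eps^2+o(1))\,\delta_n^2 .
\end{equation}

Suppose that $\Omega_n$ occurs and that a level $k\le m$ violates the inequality in (\ref{khat}). By (\ref{Cexp}), for large $n$ this forces $|N_{4k}|>\lambda/2$, an event of probability at most $6/\lambda^2<1/8$. The variables $N_{4k}$ with $k=m,m/4,m/16,\dots$ use disjoint sets of the $E_i$, so they are independent. Consequently $\PP(\Omega_n,\ \hat k<4^{-i}m)\le8^{-i-1}$ for $i\ge0$, and
\begin{equation}\label{low}
\E(m/\hat k)\le1+\sum_{i\ge0}4^{i+1}8^{-i-1}+mn^{-4}=2+o(1).
\end{equation}

Next let $\kappa\mu_k\ge4\lambda$, so that $k>m$. On $\Omega_n\cap\{\hat k=k\}$ the inequality in (\ref{khat}) holds. Together with (\ref{Cexp}) and $\mu_{4k}\ge2\mu_k$, it gives $|N_{4k}|\ge\kappa\mu_k-2\lambda\ge\kappa\mu_k/2$ for large $n$. By Chebyshev's inequality,
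\[
\PP(\Omega_n,\ \hat k=k)\le16\lambda^2/(\kappa\mu_k)^2,
\]
and this bound is trivial when $\kappa\mu_k<4\lambda$. Since $\mu_{2^im}^2\ge2^i\mu_m^2$ and $b_k^2/\mu_k^2=\g^2/k$, we conclude that
\begin{equation}\label{up}
\hat k/m=O_P(1),\qquad\E b_{\hat k}^2\le b_m^2+\sum_{k\in\cK,\,k>m}O(1/k)+O(n^{-4})=O(1/m).
\end{equation}

\emph{Step 2: linearization.} Put $g(v)=(e^{rv},ve^{rv})$ if $r\ne0$, and $g(v)=(v,v^2)$ if $r=0$. Then $\hat\g^{(j)}_n(k,r)=\chi(V_k)$ for a fixed function $\chi$, where
\[
V_k=\frac1k\sum_{i=0}^{k-1}g\Big(\ln\frac{X_{n-i,n}}{X_{n-k,n}}\Big).
\]
For admissible $r$, the function $\chi$ is smooth near $\xi=\E g(\g\ln Y)$, and $\chi(\xi)=\g$. For $r\ne0$ and $j=1,2,3$, the gradient $\nabla\chi(\xi)$ equals
\[
\Big(\frac{(1-R)^2}{r},0\Big),\qquad\Big(0,\frac{(1-R)^3}{1+R}\Big),\qquad\frac{(1-R)^2}{\g r^2}\big(-1,r(1-R)\big),
\]
respectively. For $r=0$ it equals $(1,0)$ if $j=1,2$, and $(-1,1/(2\g))$ if $j=3$. Put
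\[
\psi(z)=\nabla\chi(\xi)\cdot\big(g(\g\ln z)-\xi\big),\qquad\xi'=\E\big[g'(\g\ln Y)f_\rho(Y)\big].
\]
The formula $\E Y^v\ln^uY=u!\,(1-v)^{-u-1}$, $v<1$, gives $\E\psi^2(Y)=\sigma_j^2$ and $\nabla\chi(\xi)\cdot\xi'=\nu_j$. This is the computation that produces the constants in (\ref{pv}).

On $\Omega_n$, by (\ref{unif}), the arguments of $g$ in $V_k$ are $\g\ln Z_i+A(n/k)\{f_\rho(Z_i)+o(1)\}$. Within distance $1$ of $\g\ln z$, the functions $g$, $g'$ and $g''$ are bounded by a constant multiple of $W(z)=z^R(1+\ln z)^2$. Taylor's formula gives, on $\Omega_n$,
\[
V_k=\frac1k\sum_{i=1}^kg(\g\ln Z_i)+\frac{A(n/k)}k\sum_{i=1}^k\big\{g'(\g\ln Z_i)f_\rho(Z_i)+o(1)W(Z_i)\big\}.
\]
As $R<1/2$, there is $p\in(2,4]$ with $\E W^p(Y)<\infty$. By the Marcinkiewicz--Zygmund inequality, an average of $k$ i.i.d.\ terms dominated by a multiple of $W(Z_i)$ differs from its mean by $O(k^{-1/2})$ in $L^p$. Write $\|\cdot\|_p=\big(\E[\,|\cdot|^p{\bf1}_{\Omega_n}\mid\cF_k]\big)^{1/p}$ and $e_k=k^{-1/2}+|b_k|$, and note that $e_k\to0$ uniformly on $\cK$. We obtain
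\[
\Big\|V_k-\frac1k\sum_{i=1}^kg(\g\ln Z_i)-A(n/k)\xi'\Big\|_p=o(e_k),\qquad\|V_k-\xi\|_p=O(e_k).
\]

On $\Omega_n$, the truncated estimator $\bar\g_k=[\hat\g^{(j)}_n(k,r)]_{2\g^\circ}$ is bounded, and it equals $\chi(V_k)$ when $V_k$ is in a fixed neighbourhood of $\xi$. Hence
\[
|\bar\g_k-\g-\nabla\chi(\xi)\cdot(V_k-\xi)|\le c\min\big(|V_k-\xi|,|V_k-\xi|^2\big)\le c|V_k-\xi|^{p/2}.
\]
The right-hand side has $\|\cdot\|_2$-norm $O(e_k^{p/2})=o(e_k)$. With $S_k=k^{-1/2}\sum_{i=1}^k\psi(Z_i)$, we arrive at
\begin{equation}\label{lin}
\big\|\bar\g_k-\g-k^{-1/2}S_k-wb_k\big\|_2=o(e_k).
\end{equation}

\emph{Step 3: the estimator at the random level.} Put $Q_k=S_k-\g wN_k/\kappa$. The two summands are independent, and $Q_k$ is a function of $E_1,\dots,E_{4k}$. So $Q_k$ is independent of $\cF_{4k}$, has mean $0$ and variance $\tau^2$, and converges in law to $\mathcal N(0,\tau^2)$ as $k\to\infty$. Define $\Delta_k=0$ off $\Omega_n$, and on $\Omega_n$ define it by
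\[
\bar\g_k-w^\circ\hat b_k-\g=k^{-1/2}Q_k+\Delta_k .
\]
By (\ref{Cexp}), on $\Omega_n$,
\[
w^\circ\hat b_k=\frac{\g wN_k}{\kappa\sqrt k}+wb_k+o(1)\Big(\frac{|N_k|}{\sqrt k}+|b_k|\Big).
\]
Together with (\ref{lin}) and $\cF_{4k}\subset\cF_k$, this gives $\E[\Delta_k^2\mid\cF_{4k}]=o(e_k^2)$. Now sum over the values of $\hat k$, using (\ref{stop}), (\ref{low}) and (\ref{up}):
\[
\E\big(Q_{\hat k}^2/\hat k\big)=\tau^2\E(1/\hat k)\le\frac{2\tau^2+o(1)}m,\qquad
\E\Delta_{\hat k}^2=o(1)\,\E\big(1/\hat k+b_{\hat k}^2\big)=o(1/m).
\]
Projection onto $[0,n]$ does not increase the error when $n\ge\g$, and $\Omega_n^c$ contributes at most $n^{-2}=o(\delta_n^2)$ to the mean squared error. The asserted bound now follows from Minkowski's inequality and (\ref{m}).

Finally, since $\min\cK\to\infty$, (\ref{stop}) gives
\[
\PP(Q_{\hat k}\le x)=\sum_{k\in\cK}\PP(\hat k=k)\,\PP(Q_k\le x)\to\Phi(x/\tau).
\]
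Moreover $\hat k^{1/2}\Delta_{\hat k}=(\hat k/m)^{1/2}m^{1/2}\Delta_{\hat k}=o_P(1)$, and $\tau^\circ\to\tau$ in probability. With probability tending to one, the projection onto $[0,n]$ has no effect. This proves asymptotic normality.\done

\pf{Proof of Theorem \ref{t2}} Put $\zeta=\eta/(12\omega)$ and $M=64/\zeta^2=(96\omega/\eta)^2$. Note that $\omega>1$ and $\eta<1$. Given $z\in[1,n^a]$, let $l$ be the smallest power of two with $\mu_l^2\ge Mz$. By (\ref{ends}), $l\in\cK$ for large $n$. Here and below, ``large $n$'' does not depend on $z$.

Let $\mathcal G_1$ be the event that $|H(k)-\g-b_k|\le\zeta|b_k|$ for all powers of two $k\in[l,4K]$. By Lemma \ref{l1}(ii) and $\mu_{2^il}^2\ge2^iMz$,
\[
\PP(\mathcal G_1^c)\le6\sum_{i\ge0}\exp(-2^{i+2}z)\le\frac{6e^{-4z}}{1-e^{-4}}\le\frac12e^{-z}.
\]
Let $\mathcal G_2$ be the event that $|\eta^\circ/\eta-1|\le1/2$ and $|\kappa/\kappa^\circ-1|\le\omega\zeta/2$. Both $\eta$ and $\kappa$ are positive continuous functions of $\rho$. So Lemma \ref{l1}(iii) gives $\PP(\mathcal G_2^c)\le\frac12\exp(-n^a)\le\frac12e^{-z}$ for large $n$.

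Suppose that $\mathcal G_1\cap\mathcal G_2$ occurs, and let $k\in\cK$, $k\ge l$. By (\ref{Cgood}), for large $n$,
\[
|\hat b_k/b_k-1|\le2\omega\zeta\le1/6,\qquad|H(k)-\hat b_k-\g|\le3\omega\zeta|b_k|=\eta|b_k|/4 .
\]
The half-length of $I(k)$ lies between $\frac5{12}\eta|b_k|$ and $\frac74\eta|b_k|$. Hence $\g\in I(k)$ for all these $k$, and the intersection procedure reaches the level $l$. Its output, like $\g$, therefore belongs to $I(l)$, so that $|\check\g_n-\g|\le4\eta|b_l|$.

Since $\mu_{l/2}^2<Mz$ and $n/z\ge n^{1-a}$, (\ref{d}) and regular variation give
\[
|b_l|=(q+o(1))|b_{l/2}|\le(q+o(1))\,d\Big(\frac n{Mz}\Big)\le(q+o(1))M^{\beta/(1+2\beta)}\delta(n/z).
\]
Finally, $4q\eta M^{\beta/(1+2\beta)}\le384\,q\omega\,\eta^{1/(1+2\beta)}=0.96\,\eps$. This proves (\ref{dev}).

For fixed $z$ we have $\delta(n/z)/\delta_n\to z^{\beta/(1+2\beta)}$. So the left-hand side of (\ref{tail}) is at most $e^{-z}$ whenever $1\le z<(x/\eps)^{2+1/\beta}$, and (\ref{tail}) follows.

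For the moments, take $a=1/2$ and recall that $\delta(n/z)\le\sqrt z\,\delta_n$. Split the expectation according to the first integer $z\le\sqrt n$, if any, for which $|\check\g_n-\g|\le\eps\sqrt z\,\delta_n$. This gives
\[
\E|\check\g_n-\g|^p\le\eps^p\delta_n^p\sum_{z=1}^\infty z^{p/2}e^{1-z}+n^pe^{1-\sqrt n},
\]
and the last term is $o(\delta_n^p)$.\done

\pf{Proof of Theorem \ref{t3}} By (\ref{model}),
\[
1-F_\theta(x)=cx^{-\alpha}\Big\{1+\frac{1+o(1)}{\alpha\beta}\,x^{-\alpha\beta}\Big\},\qquad x\to\infty .
\]
Inversion gives $U(t)=c't^{1/\alpha}\{1+(c''+o(1))t^\rho\}$ with $c''>0$. Thus (\ref{so}) holds with $A(t)$ asymptotically proportional to $t^\rho$. With $u_n=n^{-\beta/(1+2\beta)}$, the ratio $\delta_n/u_n$ then has a finite positive limit depending on $\theta$. It suffices to prove the theorem with $u_n$ in place of $\delta_n$.

For integers $L\ge1$, let
\[
\Theta_L=\big\{\theta\in\Theta:\ \PP_\theta(|T_n-1/\alpha|>Lu_n)\le1/2\ \text{ for all }n\ge L\big\}.
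\]
The density of the sample at each point is continuous in $\theta$. By Fatou's lemma the probability above is lower semicontinuous in $\theta$, so $\Theta_L$ is closed in $\Theta$. The union of the boundaries of the sets $\Theta_L$ is therefore meagre. A point outside this union either belongs to no $\Theta_L$, in which case (a) holds, or is an interior point of some $\Theta_L$.

We shall show that (b) holds at \emph{every} interior point of $\Theta_L$. This also proves the last assertion of the theorem. Indeed, (b) is incompatible with $T_n-\g=o_P(\delta_n)$, so under the hypothesis of that assertion all the interiors are empty.

Suppose that $\Theta_L$ contains the ball of radius $\zeta$ around $\theta=(\alpha,\phi)$, and fix $x>0$. Put
\[
y_n=2\alpha^2(x+L)u_n,\qquad\alpha_n=\alpha+y_n,\qquad D_n=h_{(\alpha_n,\phi)}-h_\theta .
\]
By the mean value theorem,
\[
|D_n(v)|\le y_n(1+2\beta ve^{-\alpha\beta v})\le c_1y_n,\qquad c_1=1+1/\alpha .
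\]
Define $v_n$ by $2c_1y_ne^{\alpha\beta(v_n+1)}=\zeta$, so that $v_n\to\infty$ and $v_n=O(\ln n)$. Let $\pi_n$ equal $1$ on $[0,v_n]$, equal $0$ on $[v_n+1,\infty)$, and be linear in between. Set
\[
\phi_n(v)=\phi(v)-\pi_n(v)D_n(v)e^{\alpha_n\beta v},\qquad\theta_n=(\alpha_n,\phi_n).
\]
Then $\|\phi_n-\phi\|_\infty\le\frac12\zeta e^{\beta y_n(v_n+1)}\to\zeta/2$. Hence $\theta_n\in\Theta_L$ for large $n$.

By construction $h_{\theta_n}-h_\theta=(1-\pi_n)D_n$, which vanishes on $[0,v_n]$. The functions $h_{\theta_n}$ and $h_\theta$ are the hazard rates of $\ln X_1$ under the two parameters, and both are at least $\alpha$. Using $\ln t\le t-1$, we bound the Kullback--Leibler divergence for one observation:
\begin{align*}
{\rm KL}(F_{\theta_n}\|F_\theta)
&=\int_0^\infty\big(1-F_{\theta_n}(e^v)\big)\Big(h_{\theta_n}\ln\frac{h_{\theta_n}}{h_\theta}-h_{\theta_n}+h_\theta\Big){\rm d}v\\
&\le\int_{v_n}^\infty e^{-\alpha v}\frac{(h_{\theta_n}-h_\theta)^2}{h_\theta}\,{\rm d}v
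\le\frac{c_1^2y_n^2}{\alpha^2}\,e^{\alpha}\Big(\frac{2c_1y_n}{\zeta}\Big)^{1/\beta}.
\end{align*}
As $nu_n^{2+1/\beta}=1$, the divergence for the whole sample is at most $c_2(x+L)^{2+1/\beta}$, where $c_2$ depends only on $\alpha$, $\beta$ and $\zeta$.

For large $n$, the event $\mathcal A=\{|T_n-1/\alpha_n|\le Lu_n\}$ has $\PP_{\theta_n}(\mathcal A)\ge1/2$. The divergence does not increase when the sample is replaced by the indicator of $\mathcal A$, so
\[
c_2(x+L)^{2+1/\beta}\ge\tfrac12\ln\big(1/\PP_\theta(\mathcal A)\big)-\ln2 .
\]
Also $1/\alpha-1/\alpha_n>(x+L)u_n$ for large $n$, so $\mathcal A$ implies $|T_n-1/\alpha|>xu_n$. Therefore
\[
\liminf_{n\to\infty}\PP_\theta\big(|T_n-1/\alpha|>xu_n\big)\ge\tfrac14\exp\big\{-2c_2(x+L)^{2+1/\beta}\big\},\qquad x>0,
\]
which gives (b).\done

\pf{Proof of Corollary \ref{c1}} If the supremum is finite, apply (\ref{tail}) with $\eps<1$ so small that $\eps^{-2-1/\beta}$ exceeds it. Conversely, given $T_n$, take $\theta$ outside the meagre set of Theorem \ref{t3}. In case (a) we get $\Psi\le\ln2$, and in case (b) we get $\Psi(x)\le cx^{2+1/\beta}$.\done

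\pf{Proof of Corollary \ref{c2}} We have $|T_n^*-\g|\le|\tilde\g^{(j)}_n-\g|+L\hat s_n$. By (\ref{m}) and (\ref{low}), $\E(\hat s_n^2{\bf1}_{\Omega_n})\le(\eps^2+o(1))\delta_n^2$. The event $\Omega_n^c$ is negligible because $T_n^*\in[0,n]$. So the first claim follows from Theorem \ref{t1} and Minkowski's inequality.

By (\ref{up}) and the boundedness of $m\delta_n^2$, we have $\delta_n/\hat s_n=O_P(1)$. If $T_n-\g=o_P(\delta_n)$, it follows that $(\tilde\g^{(j)}_n-T_n)/\hat s_n$ converges in law to $\mathcal N(0,1)$. Since also $\PP(T_n\in[0,n])\to1$, the second claim follows.\done

\end{document}
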